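# Converses to the Universal Consistency of the Maximum Pseudolikelihood Estimator for Discrete Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum pseudolikelihood (MPL) estimators recover the marginals and conditionals that they use in every discrete model on a bounded support. We ask which other estimators do so, among those that maximize a function of the marginal and conditional probabilities of the observations. The function need not be additive or continuous. Suppose that it is uniformly consistent over well-separated pairs of finitely supported distributions, ignores the names of the categories, and keeps its ranking of candidates when each marginal is multiplied by a constant. We prove that in every finite model, correctly specified or not, its maximizer is asymptotically an MPL estimator, with weights that depend on neither the model nor the data. Uniform consistency alone rules out robustness, uniformly over sample spaces, to any fixed fraction of contamination. For additive criteria we obtain an exact converse on each finite table with at least three categories per variable: if such a criterion ignores the names of the categories and is consistent in every two-point model, then it is a pseudolikelihood plus a constant.

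## 1 Introduction

Let $\boldsymbol X=(X_1,\dots,X_q)$ take values in $\mathbb Z^q$, and let $\mathbf X_n=\{\boldsymbol X_i\}_{i=1}^n$ be an independent and identically distributed (IID) sample. An extremum estimator chooses a probability mass function (PMF) from a model $\mathcal F$ by maximizing a criterion $M_n(f)$. A criterion meant for general use should be consistent whichever model it is given.

Write $\mathbb S$ for the nonempty subsets of $[q]=\{1,\dots,q\}$ and $f^S$ for the marginal of $f$ on $S$, with $f^\emptyset=1$. Let $\mathbb T$ consist of the pairs $(j,B)$ with $j\in[q]$ and $B\subseteq[q]\setminus\{j\}$, and put $f^{j|B}=f^{B\cup\{j\}}/f^B$. A pseudolikelihood (PL) is a criterion

$$L_n^{\boldsymbol d}(f)=\sum_{i=1}^n\sum_{(j,B)\in\mathbb T}d_{jB}\log f^{j|B}(\boldsymbol X_i),\qquad \boldsymbol d\ge0,\quad \boldsymbol d\ne0. \tag{1}$$

By the chain rule, these are all the nonzero nonnegative combinations of marginal and conditional log-likelihoods; see Besag (1975), Lindsay (1988), and Varin et al. (2011). Building on Seo & Lindsay (2013), Nguyen (2017) showed that on a bounded support, maximizing (1) recovers the components that occur in it, in any model. We prove converses to this theorem.

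The closest earlier results concern proper scoring rules. For one variable with at least three categories, an additive criterion that sees only the probability of each observation must be logarithmic if the truth is to maximize its expectation (Shuford et al., 1966; Aczél & Ostrowski, 1973; see Bernardo, 1979, for densities). Dawid et al. (2012) treat additive criteria that also see the probabilities of neighbouring points, and Parry et al. (2012) treat those that see derivatives of a density. That PLs are proper is well known (Dawid & Musio, 2014). Ibinson et al. (2007) proved that monotonicity generates all linear inequalities among relative entropies of marginals, when alphabets are unrestricted. This settles our question for criteria that are assumed to be linear combinations of marginal log-likelihoods. Gilboa & Schmeidler (2003) derive additivity, but from an axiom on pooling samples rather than from consistency.

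We allow any criterion that involves a candidate only through its marginal and conditional probabilities at the observations, and prove three results.

- If the criterion is uniformly consistent, label-free, and scale-free, then in finite models it is asymptotically a PL (Theorem 1). Additivity and the logarithm are both conclusions. To our knowledge this is new even for $q=1$, where it characterizes maximum likelihood.
- If it is only uniformly consistent, then it follows the unanimous strict preference of all PLs once suitable ancillary noise is appended to the data (Theorem 2). Hence it cannot be robust uniformly over sample spaces (Corollary 1).
- If it is additive and consistent on one finite table with at least three categories per variable, then it is linear in the log marginals. If it is also label-free, it is exactly a PL, up to a constant (Theorem 3).

Section 2 contains the definitions and proofs, and Section 3 gives applications.

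## 2 Main Results

All PMFs have finite support, and $f\ll g$ means that $g>0$ wherever $f>0$. When $f(\boldsymbol x)>0$, the *profile* of $f$ at $\boldsymbol x$ is

$$\lambda_f(\boldsymbol x)=\big(\log f^S(\boldsymbol x^S)\big)_{S\in\mathbb S}\in\mathbb R^{\mathbb S}.$$

It determines every marginal and conditional probability at $\boldsymbol x$. A *pointwise criterion* is a sequence of arbitrary functions $M_n:(\mathbb Z^q)^n\times(\mathbb R^{\mathbb S})^n\to\mathbb R$, and we write

$$M_n(f)=M_n\big(\mathbf X_n;\lambda_f(\boldsymbol X_1),\dots,\lambda_f(\boldsymbol X_n)\big).$$

It is *label-free* if it does not depend on its first argument. A label-free criterion is *scale-free* if every inequality $M_n(a_1,\dots,a_n)>M_n(a_1',\dots,a_n')$ is preserved when the same vector is added to all $2n$ arguments.

For $f\ll g$, let

$$\Delta(f,g)=\min_{(j,B)\in\mathbb T}\Big\{1-\mathbb E_f\sqrt{g^{j|B}(\boldsymbol X)/f^{j|B}(\boldsymbol X)}\Big\}$$

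be the smallest mean squared Hellinger distance between corresponding components. Define

$$\alpha_n(\epsilon)=\sup\big\{\mathbb P_f\big(M_n(f)\le M_n(g)\big):f\ll g,\ \Delta(f,g)\ge\epsilon\big\}.$$

The criterion is *uniformly consistent* if $\alpha_n(\epsilon)\to0$ for every $\epsilon\in(0,1)$. It is thus only required to reject candidates that get every component wrong.

Every sequence of PLs has these three properties. Indeed, Markov's inequality, applied to the square root of each component likelihood ratio, gives $\alpha_n(\epsilon)\le|\mathbb T|(1-\epsilon)^n$.

Consistency only compares a candidate with the truth. To compare two wrong candidates, we join their profiles by a chain of small steps, each of which is a comparison with the truth in some other model. The use of such chains follows the spirit of Lieb & Yngvason (1999). The other models are built from the secret sharing scheme of Ito et al. (1987); secret sharing is also the tool of Ibinson et al. (2007).

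Put $k=2^q-1$ and $s=(|S|)_{S\in\mathbb S}$. The *increments* of $a\in\mathbb R^{\mathbb S}$ are the numbers $a_{B\cup\{j\}}-a_B$, $(j,B)\in\mathbb T$, where $a_\emptyset=0$. An *up-set* is a nonempty family $\mathcal U\subseteq\mathbb S$ that is closed under taking supersets, and $1_{\mathcal U}$ is its indicator vector.

Let $W$ be a random variable with finitely many values, and let $A,A'\in\mathbb R^{\mathbb S}$ be functions of $W$. For $\delta>0$, call $(A,A')$ a *$\delta$-step* if there are an up-set $\mathcal U$ and a real function $\xi$ of $W$ such that

$$A'=A+\xi1_{\mathcal U}-\delta s,\qquad \mathbb Ee^{\xi}\le1,\qquad A_S\text{ is nonrandom for }S\notin\mathcal U.$$

For $K\in\mathbb N$, let $z_K\in\mathbb R^{\mathbb S}$ have coordinates $(2^{|S|}-1-2^q|S|)\log K$.

**Lemma 1.** *Let $(A,A')$ be a $\delta$-step. For all large $K$ there are PMFs $f\ll g$ with $\Delta(f,g)\ge1-e^{-\delta/2}$, and a coupling of $\boldsymbol X\sim f$ with $W$, such that*

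$$\lambda_f(\boldsymbol X)=A+z_K\quad\text{and}\quad\lambda_g(\boldsymbol X)=A'+z_K$$

*with probability $1-O(1/K)$. Moreover, each coordinate of $\boldsymbol X$ takes each of its values with probability $O(1/K)$.*

*Proof.* Let $p$ be the PMF of $W$. Identify its support with the nonzero elements of a finite cyclic group. We construct $X_j=(Y_j,Z_j,R_j)$, coded as an integer.

Let $\mathcal N$ consist of the subsets of $[q]$ that are not in $\mathcal U$, including $\emptyset$. Given $W=w$, draw group elements $(V_B)_{B\in\mathcal N}$ uniformly subject to $\sum_BV_B=w$. Put $Y_j=(V_B:j\notin B)$. If $S\in\mathcal U$, then $Y^S$ contains every $V_B$ and determines $W$. If $S\notin\mathcal U$, then $Y^S$ omits $V_S$, so the elements that it contains are uniform and independent of $W$. In both cases, the probability of the realized value of $Y^S$ is $\sigma_S\,p(W)^{1_{\mathcal U}(S)}$, for a constant $\sigma_S>0$.

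For $w\neq0$, define positive numbers $\beta_T(w)$ by Möbius inversion of

$$\prod_{\emptyset\ne T\subseteq S}\beta_T(w)=\frac{e^{A_S(w)}}{\sigma_S\,p(w)^{1_{\mathcal U}(S)}},\qquad S\in\mathbb S. \tag{2}$$

Set $\beta_T(0)=\beta_T(1)$. If $T\notin\mathcal U$, then no subset of $T$ lies in $\mathcal U$, so $\beta_T$ does not depend on $w$.

Given $W=w$, make the following draws independently of $Y$ and independently for each $T\in\mathbb S$. Let $Q_T$ be a residue modulo $K^2$ that takes each of the first $\lfloor K/\beta_T\rfloor$ values with probability $\beta_T/K$. The remaining probability, which is less than $\beta_T/K$, goes to the next value, which we call exceptional. Draw residues $(Z_{Tj})_{j\in T}$ uniformly subject to having sum $Q_T$. Put $Z_j=(Z_{Tj})_{T\ni j}$.

If $T\not\subseteq S$, the residues $(Z_{Tj})_{j\in S\cap T}$ are uniform. If $T\subseteq S$ and $Q_T$ is not exceptional, their realized value has conditional probability $K^{-2|T|}K\beta_T$. Also, $\sum_T|S\cap T|=2^{q-1}|S|$. So when no $Q_T$ is exceptional, the realized value of $Z^S$ has conditional probability

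$$K^{2^{|S|}-1-2^q|S|}\prod_{\emptyset\ne T\subseteq S}\beta_T(w). \tag{3}$$

Let $f$ be the law of $\boldsymbol X$ when $W\sim p$ and all $R_j=0$. For $S\in\mathcal U$, the vector $\boldsymbol X^S$ determines $W$. For $S\notin\mathcal U$, its conditional law given $W=w$ does not depend on $w$. Thus (2) and (3) give $\lambda_f(\boldsymbol X)=A+z_K$ unless some $Q_T$ is exceptional. The bound on the values of $X_j$ holds because $X_j$ contains $Q_{\{j\}}$.

To define $g$, give $w\neq0$ probability $p(w)e^{\xi(w)}$ and give the remainder to $0$. Keep the conditional law of $(Y,Z)$, and let the $R_j$ be independent bits, each equal to $0$ with probability $e^{-\delta}$. On the support of $f$ we then have $\lambda_g-\lambda_f=\xi1_{\mathcal U}-\delta s$. Each ratio $g^{j|B}/f^{j|B}$ is therefore either identically $e^{-\delta}$ or identically $e^{\xi-\delta}$. Since $\mathbb Ee^{\xi/2}\le1$, the bound on $\Delta$ follows. □

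**Lemma 2.** *(a) If $a,a'$ are nonrandom and all increments of $a-a'$ are at least $k\delta$, then a chain of $k$ $\delta$-steps leads from $a$ to $a'$.*

*(b) Let $\Lambda>0$, $m\in\mathbb N$, and $\delta=\Lambda^2/(2m^2)$. There is a nonrandom $b\in\mathbb R^{\mathbb S}$, with increments in $[0,k\Lambda^2/m]$, that has the following property. For every $A=A(W)\in[-\Lambda,0]^{\mathbb S}$, chains of $km$ $\delta$-steps lead from $A$ to $\mathbb EA-b$, and from $\mathbb EA+b$ to $A$.*

*Proof.* (a) The vector $a-a'-k\delta s$ has nonnegative increments. Decomposing it by level sets gives $a-a'=\sum_{l=1}^k(t_l1_{\mathcal U_l}+\delta s)$, with up-sets $\mathcal U_l$ and numbers $t_l\ge0$. Subtract these terms one at a time.

(b) List $\mathbb S$ as $S_1,\dots,S_k$ in order of nondecreasing size, and put $S_0=\emptyset$. Each $\mathcal U_l=\{S_l,\dots,S_k\}$ is an up-set. Let $\xi_l$ be $A_{S_l}-A_{S_{l-1}}$ minus its mean. Then

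$$A=\mathbb EA+\sum_{l=1}^k\xi_l1_{\mathcal U_l}.$$

Each $\xi_l$ lies in an interval of length $2\Lambda$, so Hoeffding's lemma gives $\mathbb E\exp(\pm\xi_l/m-\delta)\le1$. Put $b=m\delta\sum_l(1_{\mathcal U_l}+s)$. Its increments lie between $0$ and $2km\delta=k\Lambda^2/m$.

For the first chain, start at $A$ and, for $l=1,\dots,k$ in turn, add the vector $(-\xi_l/m-\delta)1_{\mathcal U_l}-\delta s$ a total of $m$ times. For the second, start at $\mathbb EA+b$ and, for $l=k,\dots,1$ in turn, add $(\xi_l/m-\delta)1_{\mathcal U_l}-\delta s$ a total of $m$ times. During stage $l$ of either chain, the current vector is nonrandom outside $\mathcal U_l$. Each addition is therefore a $\delta$-step. □

**Theorem 1.** *Let $M_n$ be a uniformly consistent, label-free, and scale-free pointwise criterion. There are nonnegative weights $\boldsymbol d_n$, summing to one and depending only on the function $M_n$, with the following property. Let $\mathbf X_n$ be IID from any finitely supported PMF $p$, and let $\mathcal F$ be a finite set of PMFs that are positive on the support of $p$. Then every maximizer $\hat f_n$ of $M_n$ over $\mathcal F$ satisfies*

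$$\frac1n\Big[\max_{f\in\mathcal F}L_n^{\boldsymbol d_n}(f)-L_n^{\boldsymbol d_n}(\hat f_n)\Big]\to0\quad\text{in probability.} \tag{4}$$

*More precisely, suppose that $\alpha_n(1/3)<1$ and that $f,g\ge e^{-\Lambda}$ on the support of $p$, where $\Lambda>0$. If $m\in\mathbb N$ and $n^{-1}\mathbb E_p[L_n^{\boldsymbol d_n}(f)-L_n^{\boldsymbol d_n}(g)]\ge2^{q+1}\Lambda^2/m$, then*

$$\mathbb P_p\big(M_n(f)\le M_n(g)\big)\le2^{q+1}m\,\alpha_n\big(1-e^{-\Lambda^2/(4m^2)}\big). \tag{5}$$

*Proof.* For IID copies $W_1,\dots,W_n$ of $W$, write $\mathbf A=(A(W_i))_{i=1}^n$. For any $\delta$-step, Lemma 1 gives

$$\mathbb P\big(M_n(\mathbf A+z_K)\le M_n(\mathbf A'+z_K)\big)\le\alpha_n(1-e^{-\delta/2})+O(n/K).$$

The criterion is scale-free, so we may delete $z_K$ and let $K\to\infty$:

$$\mathbb P\big(M_n(\mathbf A)\le M_n(\mathbf A')\big)\le\alpha_n(1-e^{-\delta/2}). \tag{6}$$

We next find the weights, by the separation argument for translation-invariant orders (cf. Blackwell & Girshick, 1954). For the finitely many $n$ with $\alpha_n(1/3)=1$, choose them arbitrarily. Fix any other $n$, and put $\mu(a)=M_n(a,\dots,a)$.

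Since $1-e^{-1/2}>1/3$, (6) shows that $\mu$ strictly decreases along every nonrandom $1$-step. Let $\mathcal K$ be the open cone of vectors whose increments are all positive. For $a\in\mathcal K$, Lemma 2(a) gives $\mu(ra)>\mu(0)$ for large $r\in\mathbb N$. For every vector $a$, scale-freeness implies that $\mu(ra)-\mu(0)$ has the same sign as $\mu(a)-\mu(0)$. Hence $\mu(a)>\mu(0)>\mu(-a)$ for $a\in\mathcal K$.

The set $\mathcal H=\{a:\mu(a)\ge\mu(0)\}$ is closed under addition and under multiplication by positive rationals. Its closure is thus a convex cone, and it misses $-\mathcal K$. Some nonzero linear form $\ell$ is therefore nonnegative on $\mathcal H$. If $\ell(a)>\ell(a')$, then $a'-a\notin\mathcal H$, so

$$\ell(a)>\ell(a')\quad\Longrightarrow\quad\mu(a)>\mu(a'). \tag{7}$$

As $\ell\ge0$ on the closure of $\mathcal K$, Farkas' lemma gives $\ell(a)=\sum_{\mathbb T}d_{jB}(a_{B\cup\{j\}}-a_B)$ with $d_{jB}\ge0$. Rescale these weights to sum to one, and call them $\boldsymbol d_n$. Then $L_n^{\boldsymbol d_n}(f)=\sum_i\ell(\lambda_f(\boldsymbol X_i))$.

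Now take $W_i=\boldsymbol X_i\sim p$, and apply Lemma 2(b) to $\lambda_f$ and $\lambda_g$. By (6), outside an event of probability at most $2km\,\alpha_n(1-e^{-\delta/2})$,

$$M_n(f)>\mu(\mathbb E_p\lambda_f-b)\quad\text{and}\quad\mu(\mathbb E_p\lambda_g+b)>M_n(g).$$

By hypothesis, $\ell(\mathbb E_p\lambda_f-\mathbb E_p\lambda_g)>2k\Lambda^2/m\ge2\ell(b)$. Thus (7) joins the two inequalities, which proves (5).

Finally, choose one $\Lambda$ for all of $\mathcal F$, and apply (5) with $f$ a maximizer of $\mathbb E_pL_n^{\boldsymbol d_n}$. For each fixed $m$, with probability tending to one, $\hat f_n$ is among the candidates whose value of $n^{-1}\mathbb E_pL_n^{\boldsymbol d_n}$ is within $2^{q+1}\Lambda^2/m$ of the maximum. The law of large numbers for the finitely many components gives (4). □

We now drop both invariance assumptions. A *recoding* replaces each $X_j$ by $\phi_j(X_j,Z_j)$. Here $(Z_1,\dots,Z_q)$ is independent of $\boldsymbol X$ and has a known, finitely supported law, and the $\phi_j$ are injective and integer valued. We apply a recoding both to the data and to the candidates. It preserves $\Delta$, mixtures, and all differences of PLs.

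**Theorem 2.** *Let $M_n$ be any uniformly consistent pointwise criterion. Let $\mathbf X_n$ be IID from $p$, where $p\ll f$, $p\ll g$, and*

$$\mathbb E_p\log f^{j|B}>\mathbb E_p\log g^{j|B}\quad\text{for all }(j,B)\in\mathbb T.$$

*Then there are recodings, one for each $n$, under which $\mathbb P(M_n(f)>M_n(g))\to1$.*

*Proof.* Take $W\sim p$, and apply Lemma 2(b) with $m$ so large that all increments of $\mathbb E_p\lambda_f-\mathbb E_p\lambda_g-2b$ are at least $k\delta$. Together with Lemma 2(a), this gives a chain of $\delta$-steps

$$\lambda_f(W)=A^0,A^1,\dots,A^r=\lambda_g(W),$$

which does not depend on $n$.

Fix $n$. For large $K$, realize each step by Lemma 1. Also append to the original problem the noise $Z$ from that lemma, with all $\beta_T=1$. This noise has the constant profile $z_K$, so the profiles of $f$ and $g$ become $A^0+z_K$ and $A^r+z_K$.

Choose $N\ge n$ larger than the number of categories of every variable in these $r+1$ problems. In each problem, rename the categories of the variables by independent, uniformly random injections into $[N]$. With probability $1-O(n^2/K)$, no two observations agree in any coordinate. Given such a sample, its renamed version is uniform among the samples from $[N]^q$ that have no ties in any coordinate.

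Let $\mathbf D$ have this uniform law, independently of $W_1,\dots,W_n$. Renaming preserves $\Delta$, so for each $t<r$,

$$\mathbb P\big(M_n(\mathbf D;\mathbf A^t+z_K)\le M_n(\mathbf D;\mathbf A^{t+1}+z_K)\big)\le\alpha_n(1-e^{-\delta/2})+O(n^2/K).$$

By a union bound, in the randomly recoded original problem,

$$\mathbb P\big(M_n(f)\le M_n(g)\big)\le r\alpha_n(1-e^{-\delta/2})+O(n^2/K).$$

Take $K\ge n^3$, and fix injections that do no worse than the average. □

**Corollary 1.** *Let $M_n$ be a uniformly consistent pointwise criterion, and let $\gamma\in(0,1)$. There are PMFs $h_n\ll f_n\ll g_n$, on finite supports that depend on $n$, with $\Delta(f_n,g_n)\ge1-\gamma$ and the following property. If the data are IID from $(1-\gamma)f_n+\gamma h_n$, then $\mathbb P(M_n(g_n)>M_n(f_n))\to1$.*

*Proof.* On $\{0,1\}^q$, let $f$ and $g$ have IID Bernoulli coordinates with means $\tau$ and $1-\gamma^2/4$, respectively. Let $h$ be the point mass at $(1,\dots,1)$, and put $p=(1-\gamma)f+\gamma h$. For small $\tau>0$, we have $\Delta(f,g)\ge1-\sqrt\tau-\gamma/2\ge1-\gamma$ and

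$$\mathbb E_p\log f^{j|B}\le\gamma\log\tau<\log(\gamma^2/4)\le\mathbb E_p\log g^{j|B}.$$

Apply Theorem 2 with the roles of $f$ and $g$ exchanged. □

For additive criteria, neither uniformity nor scale-freeness is needed. Fix a finite table $\mathbb X=\mathbb X_1\times\dots\times\mathbb X_q$ with every $|\mathbb X_j|\ge3$, and let $\mathcal P$ be the set of strictly positive PMFs on it. A *cylinder* is a set $C=\prod_jC_j$ in which each $C_j$ is a singleton or all of $\mathbb X_j$. Put $\mathcal V=\mathbb R^{\mathbb X}$, and, with $C$ ranging over cylinders,

$$E_{\boldsymbol x}=\operatorname{span}\{1_C:C\ni\boldsymbol x\},\qquad\mathcal A=\operatorname{span}\{1_C^{\otimes2}\}.$$

**Lemma 3.** *The tensors $1_C^{\otimes2}$ are linearly independent. A symmetric matrix whose row $\boldsymbol x$ lies in $E_{\boldsymbol x}$, for every $\boldsymbol x$, belongs to $\mathcal A$. Moreover, $(\mathcal A\otimes\mathcal V)\cap(\mathcal V\otimes\mathcal A)=\operatorname{span}\{1_C^{\otimes3}\}$.*

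*Proof.* First let $q=1$. Then $\mathcal A$ consists of the matrices that are constant off the diagonal, and independence is clear. Let $\mathcal R$ be the space of all matrices that satisfy the row condition. If $H\in\mathcal R\cap\mathcal R^\top$, then $H_{xy}=u_x=v_y$ for $x\ne y$, for some $u$ and $v$. Given $x$ and $x'$, we can choose $y\notin\{x,x'\}$, so $u$ is constant. Thus $\mathcal R\cap\mathcal R^\top=\mathcal A$.

Similarly, a tensor $H\in(\mathcal A\otimes\mathcal V)\cap(\mathcal V\otimes\mathcal A)$ has $H_{xyz}=v_z$ for $x\ne y$ and $H_{xyz}=u_x$ for $y\ne z$. Choosing $y\notin\{x,z\}$ gives $u_x=v_z$ for all $x,z$. So $H$ is constant off the set $x=y=z$, as claimed.

For general $q$, each of $\mathcal V$, $\mathcal R$, and $\mathcal A$ is the tensor product of its one-variable versions. Tensor products of independent families are independent, and subspaces satisfy $(\bigotimes_jU_j)\cap(\bigotimes_jU_j')=\bigotimes_j(U_j\cap U_j')$. The three assertions follow. □

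**Theorem 3.** *Let $\mathbb X$ be a finite table with every $|\mathbb X_j|\ge3$, and let $M_n(f)=\sum_{i=1}^nG(\boldsymbol X_i,\lambda_f(\boldsymbol X_i))$, where $G$ is any real function. Suppose that there are no $f_0,f\in\mathcal P$ with $\mathbb P_{f_0}(M_n(f)>M_n(f_0))\to1$.*

*(i) There are functions $c_0$ and $c_S$, with $\sum_{S\in\mathbb S}c_S(\boldsymbol x^S)$ independent of $\boldsymbol x$, such that*

$$G(\boldsymbol x,\lambda_f(\boldsymbol x))=c_0(\boldsymbol x)+\sum_{S\in\mathbb S}c_S(\boldsymbol x^S)\log f^S(\boldsymbol x^S),\qquad\boldsymbol x\in\mathbb X,\ f\in\mathcal P.$$

*(ii) If $G$ does not depend on its first argument, then $M_n=nc_0+L_n^{\boldsymbol d}$ on $\mathcal P$, for a constant $c_0$ and some $\boldsymbol d\ge0$, possibly zero.*

*(iii) In case (ii), all sequences of maximizers converge almost surely to the true PMF $f_0$, whenever $f_0\in\mathcal F\subseteq\mathcal P$, if and only if each $J\in\mathbb S$ satisfies $j\in J\subseteq B\cup\{j\}$ for some $(j,B)$ with $d_{jB}>0$.*

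*Proof.* (i) For $f\in\Omega=(0,\infty)^{\mathbb X}$, write $f(C)=\sum_{\boldsymbol x\in C}f(\boldsymbol x)$ and $G_{\boldsymbol x}(f)=G(\boldsymbol x,\lambda_{f/f(\mathbb X)}(\boldsymbol x))$. The hypothesis and the law of large numbers give

$$\Phi(f):=\sum_{\boldsymbol x}f(\boldsymbol x)G_{\boldsymbol x}(f)=\max_{g\in\Omega}\sum_{\boldsymbol x}f(\boldsymbol x)G_{\boldsymbol x}(g).$$

As in McCarthy (1956), $\Phi$ is convex and homogeneous of degree one, and $(G_{\boldsymbol x}(f))_{\boldsymbol x}$ is a subgradient at $f$. Hence $\Phi$ is locally Lipschitz, and $\partial_{\boldsymbol x}\Phi=G_{\boldsymbol x}$ almost everywhere. Further derivatives are taken in the sense of distributions on $\Omega$. We apply Lemma 3 to them after pairing with a test function.

The function $G_{\boldsymbol x}$ depends only on the numbers $f(C)$ with $C\ni\boldsymbol x$. Its derivative therefore vanishes in all directions orthogonal to $E_{\boldsymbol x}$. Thus row $\boldsymbol x$ of the symmetric matrix $\nabla^2\Phi$ lies in $E_{\boldsymbol x}$, and Lemma 3 gives

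$$\nabla^2\Phi=\sum_Cv_C1_C^{\otimes2}$$

for unique distributions $v_C$. Each is homogeneous of degree $-1$.

The tensor $\nabla^3\Phi=\sum_C1_C^{\otimes2}\otimes\nabla v_C$ is symmetric. By Lemma 3 again, $\nabla v_C=t_C1_C$ for a scalar distribution $t_C$. Euler's identity now reads $f(C)t_C=-v_C$, so $\nabla(f(C)v_C)=0$. Hence $v_C=\theta_C/f(C)$ for a constant $\theta_C$.

It follows that $\Phi(f)-\sum_C\theta_Cf(C)\log f(C)$ is affine. In particular, $\Phi$ is smooth and its subgradients are unique. At every point of $\Omega$, therefore,

$$G_{\boldsymbol x}(f)=c_0(\boldsymbol x)+\sum_{C\ni\boldsymbol x}\theta_C\log f(C).$$

Since $G_{\boldsymbol x}$ is homogeneous of degree zero, $\sum_{C\ni\boldsymbol x}\theta_C=0$. The term $C=\mathbb X$ vanishes on $\mathcal P$, which gives (i).

(ii) By inclusion and exclusion, $(f^S(\boldsymbol x^S))_S$ is an invertible affine function of the law of the set $\{j:X_j=x_j\}$. As $f$ ranges over $\mathcal P$, this law ranges over all positive laws on the subsets of $[q]$. The profiles at $\boldsymbol x$ thus fill an open set that does not depend on $\boldsymbol x$. Hence $c_0$ and all $c_S$ are constants.

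The hypothesis implies $\sum_Sc_S\mathbb E_{f_0}\log(f_0^S/f^S)\ge0$. Letting $f_0$ tend to the point mass at $\boldsymbol x$ gives $-\sum_Sc_S\log f^S(\boldsymbol x^S)\ge0$. For an up-set $\mathcal U$, take $f(\boldsymbol y)$ proportional to $t$ if $\{j:y_j=x_j\}\in\mathcal U$, and to $1$ otherwise. As $t\downarrow0$,

$$-\log f^S(\boldsymbol x^S)=1_{\mathcal U}(S)\log(1/t)+O(1).$$

So $\sum_{S\in\mathcal U}c_S\ge0$. The form $a\mapsto\sum_Sc_Sa_S$ is therefore nonnegative on all vectors with nonnegative increments, and Farkas' lemma yields $\boldsymbol d$.

(iii) This is a version of the uniqueness criterion of Gelman & Speed (1993), which we prove for completeness. Suppose that the condition holds. Let $p_n$ be the empirical PMF and $\hat f_n$ a maximizer. Almost surely,

$$\sum_{\mathbb T}d_{jB}\,\mathbb E_{p_n}\log\frac{p_n^{j|B}}{\hat f_n^{j|B}}\le\sum_{\mathbb T}d_{jB}\,\mathbb E_{p_n}\log\frac{p_n^{j|B}}{f_0^{j|B}}\to0.$$

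By Pinsker's inequality, any limit point $f$ of $\hat f_n$ satisfies $f^{B\cup\{j\}}=f_0^{j|B}f^B$ whenever $d_{jB}>0$. Let $J$ be the set of coordinates on which $f/f_0$ depends. If $J\ne\emptyset$, choose $(j,B)$ as in the condition. Then

$$f/f_0=f^{B\cup\{j\}}/f_0^{B\cup\{j\}}=f^B/f_0^B,$$

which does not depend on $x_j$. This contradiction shows that $f=f_0$.

Conversely, suppose that the condition fails for $J$. Let $f_0$ be uniform and $f=f_0\,(1+\frac12\prod_{j\in J}\chi_j(x_j))$, where each $\chi_j$ is nonzero, sums to zero, and is bounded by one in absolute value. Then $f^{j|B}=f_0^{j|B}$ whenever $d_{jB}>0$. So $f$ is always a maximizer over $\{f_0,f\}$. □

*Remark 1.* None of the three assumptions of Theorem 1 can be dropped.

- Without label-freeness, one can choose between two PLs according to the parity of the first entry of the data.
- Without scale-freeness, one can use $\min_{(j,B)}\sum_i\log f^{j|B}(\boldsymbol X_i)$, for $q\ge2$. On product models this is a minimum of the marginal log-likelihoods, whereas a PL is a weighted sum.
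- Consistency must be uniform. For $q=1$, subtract $n$ from the log-likelihood when the numbers $f(\boldsymbol X_i)$ take exactly two values, in the ratio $\sqrt2$, with frequencies within $n^{-1/3}$ of $1/2$. As $\sqrt2$ is irrational, the true PMF is eventually never penalized. Yet for uniform data on two points, this criterion eventually prefers the PMF proportional to $(1,2)$ to the one proportional to $(1,\sqrt2)$.

*Remark 2.* The conclusion (4) cannot be made exact, since the median of the average PLs of three equal blocks of the sample satisfies the assumptions. If $\alpha_n(\epsilon)\le Ce^{-cn\epsilon}$, then (5), with $m$ a small multiple of $\sqrt{n/\log n}$, shows that the left side of (4) is $O_p(\sqrt{(\log n)/n})$.

*Remark 3.* The PL in Theorem 1 uses no information that $M_n$ does not use. Suppose that $M_n$ depends on each profile only through certain linear forms. If $a$ lies in their common kernel, then $\mu(a)=\mu(0)$, so $\ell(a)=0$ by (7). Thus $\ell$ is a linear combination of those forms.

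*Remark 4.* Theorem 3 fails as soon as one variable is binary, because the Brier score $-(1-f^{\{j\}}(x_j))^2$ then satisfies its hypothesis. Part (i) gives a necessary form only. Weights that depend on $\boldsymbol x$ do occur, as in $I(x_1=0)\log f^{2|\{1\}}(\boldsymbol x)$.

## 3 Example Applications

**Example 1.** *(Robust versions of the likelihood)* For $q=1$, the only PL is the log-likelihood, up to a positive factor. The median of the numbers $\log f(\boldsymbol X_i)$, the trimmed likelihood (Hadi & Luceño, 1997), and the Lq-likelihood (Ferrari & Yang, 2010) are label-free and scale-free pointwise criteria. By Theorem 1, any criterion in this class either fails to be uniformly consistent or agrees with maximum likelihood, in the sense of (4), even for contaminated data.

Corollary 1 shows what a method must give up in order to be both consistent and robust, uniformly over sample spaces. It must either use more of a candidate than its probabilities at the data, or do something other than maximize one score per candidate. The $\rho$-estimators of Baraud et al. (2017) take the second route: they evaluate densities only at the observations, but compare candidates in pairs. No single pointwise score can replace these comparisons.

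**Example 2.** *(Boltzmann machines and other unnormalized models)* Let $q\ge2$. A common way to avoid a normalizing constant is to use only the full conditionals $f^{j|[q]\setminus\{j\}}$ at the observations. Suppose that a criterion of this kind satisfies the assumptions of Theorem 1. By Remark 3,

$$\ell(a)=\sum_{j=1}^qw_j\big(a_{[q]}-a_{[q]\setminus\{j\}}\big).$$

Evaluating $\ell$ at the indicator of the up-set $\{S:j\in S\}$ gives $w_j\ge0$. The criterion is therefore asymptotically a weighted version of the PL of Besag (1975). Under the assumptions of Theorem 3(ii), the same conclusion is exact.

Ratio matching (Hyvärinen, 2007) has $G=-\sum_j(1-f^{j|[q]\setminus\{j\}})^2$ and is an alternative for binary units, as in Remark 4. When all units have three or more categories, no additive label-free function of these conditionals, other than a weighted sum of their logarithms plus a constant, is consistent in all models.

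**Example 3.** *(Pairwise likelihood with negative weights)* Cox & Reid (2004) considered criteria of the form

$$G=\sum_{j<l}\log f^{\{j,l\}}-t\sum_j\log f^{\{j\}},\qquad q\ge2.$$

For $t\le(q-1)/2$ this is a PL, since

$$G=\frac12\sum_{j\ne l}\log f^{j|\{l\}}+\Big(\frac{q-1}2-t\Big)\sum_j\log f^{\{j\}}.$$

For larger $t$, the coefficients of the log marginals have a negative sum, which is impossible for a PL. By Theorem 3(ii), every finite table with at least three categories per variable then carries a correctly specified two-point model in which the wrong PMF is chosen with probability tending to one.
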